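# Limits of Monotone Computation for Group Steiner Trees with Vertex and Edge Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *group Steiner tree* is a lightest tree that meets each of $k$ given vertex groups in a graph. For graphs with vertex and edge weights, Sun et al. gave fast $(k-1)$-approximations, and a $(k-h+1)$-approximation whose running time is exponential in $h$. Each of these guarantees follows from an estimate of the optimum that is computed with minima, maxima and sums. We show that such estimates can be improved very little. Consider circuits whose gates are arbitrary nondecreasing functions of two numbers. For every fixed $\eta>0$, we give graphs of size polynomial in $k$ on which every such circuit of size $S$ has approximation ratio $\Omega\big(k/(\log^2 S\cdot\log k)^{1+\eta}\big)$. Hence, at polynomial size, the best ratio is $k$ up to polylogarithmic factors. The bound holds for singleton groups, where polynomial size achieves ratio 2 if there are no vertex weights. For circuits that use only minima and sums, we prove the bound $\Omega(k/\log S)$, which is tight from polynomial to exponential sizes. Both bounds are unconditional. They do not apply to non-monotone algorithms.

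## 1 INTRODUCTION

The group Steiner tree problem asks for a lightest tree that meets every member of a set $\Gamma$ of vertex groups. We write $k=|\Gamma|$. Sun et al. [23] study the version in which vertices and edges both carry weights. It models, for example, the selection of a team when both hiring and collaboration have costs.

Vertex weights damage the classical guarantees. For singleton groups and edge weights only, concatenating shortest paths gives ratio 2. The vertex-weighted version of this method, LANCET, has the sharp ratio $k-1$ [23]. For general groups, the algorithms exIhlerA, FastAPP and ImprovAPP of [23] also have ratio $k-1$, and PartialOPT reaches $k-h+1$ by connecting $h$ groups optimally.

These five guarantees have a common source. In each case, the weight of the output is bounded by an expression built from the input weights with min, max and $+$, and this expression is compared with the optimum. For example, the expression for FastAPP is
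$$(k-1)\cdot\min_{v\in g_{min}}\ \max_{g\in\Gamma\setminus\{g_{min}\}}\ (\text{weight of a lightest path from } v \text{ to } g),$$
where $g_{min}$ is a smallest group. The same operations can sort numbers and compute the weight of a minimum spanning tree [15]. One may therefore hope that a better expression gives a ratio such as $\sqrt{k}$.

Computational hardness cannot exclude this, because greedy algorithms achieve $O(k^\varepsilon)$ in polynomial time [8], and $2\ln k$ for singleton groups [16]. We exclude it by circuit lower bounds. Our contributions are as follows.

- As a baseline, we record a simple variant of PartialOPT, dubbed BlockDP (Section 3). It uses $3^h\cdot\mathrm{poly}(k,|V|)$ minima and sums, and has ratio
$$\lceil (k-1)/(h-1)\rceil .$$
- Our main result concerns circuits with arbitrary monotone gates (Section 4). For every fixed $\eta>0$, there is an explicit graph with $k$ singleton groups and $\mathrm{poly}(k)$ vertices on which size $S$ forces ratio
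$$\Omega\Big(k\big/(\log^2 S\cdot\log k)^{1+\eta}\Big).$$
Thus, for monotone computation of polynomial size, the jump from 2 to $k-1$ is unavoidable up to a polylogarithmic factor. To our knowledge, no ratio lower bound of the form $k^{1-o(1)}$ was known in this model for Steiner trees or set cover.
- For circuits with only min and $+$ gates (Section 5), we prove the lower bound
$$\Omega(k/\log S).$$
It matches BlockDP up to a constant factor.

## 2 PROBLEM FORMULATION

Let $G(V,E)$ be a connected undirected graph with nonnegative vertex weights $w$ and edge weights $c$. Let $\Gamma$ be a set of $k\ge2$ nonempty subsets of $V$. We absorb the regulating constant $\lambda\in(0,1)$ of [23] into the weights. Logarithms are binary.

**Problem 1 (Group Steiner Tree).** *Find a tree in $G$ that meets every group in $\Gamma$ and has the least total vertex and edge weight. We denote this weight by* OPT.

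When all groups are singletons, we call their members *terminals*.

A *monotone circuit* is a directed acyclic graph with one output node. Each source holds a weight or a nonnegative constant. Every other node is a *gate*, which applies a function $\mathbb{R}_{\ge0}^2\to\mathbb{R}_{\ge0}$ that is nondecreasing in both arguments. Each gate may have its own function. This is the monotone real circuit model of Pudlák [20]. It includes min, max, sums, products, rounding and thresholds. A *$(\min,+)$ circuit* uses only min and $+$ gates. The *size* of a circuit is its number of nodes.

**Problem 2 (Monotone Estimation).** *Given $G$, $\Gamma$ and $r\ge1$, find a small monotone circuit $\Phi$ such that $\mathrm{OPT}\le\Phi\le r\cdot\mathrm{OPT}$ for all weights. Such a circuit has ratio $r$.*

The circuit may depend arbitrarily on $G$ and $\Gamma$. The ratio refers to the value that it computes. An algorithm may go on to merge paths or prune leaves, and the weight of the resulting tree need not be monotone in the input. Our bounds limit the guarantee that a monotone estimate can certify, and say nothing about other analyses of such steps.

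## 3 TWO BASELINE CIRCUITS

The circuits in this section use only known ideas. They are the upper bounds against which we measure our results.

**Description of BlockDP.** Fix $h\in[2,k]$ and a group $g_1$. Split the other groups into $\lceil(k-1)/(h-1)\rceil$ blocks $\Gamma_1,\Gamma_2,\dots$ of at most $h-1$ groups each. Let $D(v,X)$ be the least weight, not counting $w(v)$, of a tree that contains $v$ and meets all groups in $X$. BlockDP computes these values within each block by dynamic programming [9, 10], and outputs
$$\min_{v\in g_1}\Big(w(v)+\sum_j D(v,\Gamma_j)\Big).$$

**Approximation guarantee of BlockDP.** This and all later proofs are in the supplement that follows the references.

**Theorem 1.** *BlockDP is a $(\min,+)$ circuit with ratio $\lceil(k-1)/(h-1)\rceil$ and size $O\big(|V|^3+k(3^h|V|+2^h|V|^2)\big)$.*

**The case of singleton groups and no vertex weights.** Here, a minimum spanning tree on the terminal distances weighs between OPT and $2\,\mathrm{OPT}$ [18]. The Floyd–Warshall recurrence computes the distances. The weight of the spanning tree takes $O(k^3)$ further min, max and $+$ gates [15]. Thus, size $O(|V|^3)$ suffices for ratio 2.

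## 4 A LOWER BOUND FOR ALL MONOTONE CIRCUITS

We first describe the hard graph, dubbed WildHub, and two distributions of weights on it. We then state the bound.

### 4.1 The WildHub graph

**Description of WildHub.** Fix an integer $a\ge1$, and put $b=3a+2$ and $n=k^b$. The graph has $k$ terminals of weight 0, $n$ *hubs* of weight 1, and a center of weight 0. The center is joined to every hub by an edge of weight 0. Every terminal is joined to every hub by an edge that we call a *link*. A link is either *open*, with weight 0, or *closed*, with weight $k$. We identify a weighting with its set $X$ of open links.

Let $\mathrm{cov}(X)$ be the least number of hubs such that every terminal has an open link to one of them, or $\infty$ if no such hubs exist. A covering set of hubs can be connected through the center. Conversely, a feasible tree either uses a closed link or contains a covering set of hubs. Hence
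$$\min\{k,\mathrm{cov}(X)\}\le\mathrm{OPT}(X)\le\mathrm{cov}(X).\tag{1}$$

**The cheap weighting $A$.** For a parameter $t$, choose a uniformly random set of $t$ hubs. Each terminal independently opens its link to a uniformly random one of them. Then $\mathrm{OPT}(A)\le t$.

**The expensive weighting $B$.** Put $p=k^{-2}$, and give each terminal $1/p$ *tokens* of its own. Sample every token and every link independently with probability $p$. A terminal is *wild* if one of its tokens is sampled, which happens with probability between $1/2$ and $3/4$. Open the sampled links and all links of wild terminals. Typically, $\Omega(k)$ terminals are not wild and each hub serves at most $b$ of them, so $\mathrm{OPT}(B)=\Omega(k/b)$.

**Example of WildHub.** Let $t$ be much smaller than $k$. Without wild terminals, a monotone test would separate $A$ from $B$: does some hub have at least $k/t$ open links? Wild terminals make every hub pass this test in $B$. A greedy algorithm is not misled, since it disregards the wild terminals after its first choice. But that step lets an additional open link make a hub less attractive, which is not monotone.

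### 4.2 The lower bound

**Theorem 2.** *For every integer $a\ge1$, there is a constant $c_a>0$ such that the following holds for all $k,S\ge2$. For every monotone circuit $\Phi$ of size at most $S$ on WildHub, there are weightings $A$ and $B$ with $\Phi(B)\le\Phi(A)$ and*
$$\frac{\mathrm{OPT}(B)}{\mathrm{OPT}(A)}\ \ge\ \frac{c_a\,k}{(\log^2S\cdot\log k)^{1+1/a}}.\tag{2}$$
*In particular, the ratio of $\Phi$ is at least the right-hand side of (2).*

For fixed $a$, polynomial size therefore forces ratio $\Omega(k/\log^{3+3/a}k)$, while BlockDP achieves $O(k/\log k)$. Moreover, ratio $k^{1-\delta}$, for fixed $\delta\in(0,1]$, requires
$$\log S=\Omega\big(k^{\delta a/(2a+2)}/\sqrt{\log k}\big).$$

The proof uses the graph only through (1). Thus, the bound also holds for set cover when the incidences are the input. It likewise holds for vertex-unweighted group Steiner trees on trees of depth two. To see this, move the weight of each hub to its edge to the center, and let each link end at a separate leaf. The leaves that replace a terminal form a group, and the center forms one more group.

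**The main idea.** At each gate, we explain the value on a cheap weighting by a few of its open links. The explanations stay short if any sufficiently heavy family of them has a subfamily that can be replaced by a common part, with almost no error on $B$. The difficulty is that the links of $A$ are strongly correlated, because they share few hubs. We therefore find the common part in a larger class of patterns, which may fix a terminal without naming its hub. Outside the common part, the sampled links of $B$ serve the fixed terminals, and wildness serves the varying ones.

## 5 A TIGHT LOWER BOUND FOR (min, +) CIRCUITS

For $(\min,+)$ circuits, a different graph, dubbed FixedHub, closes the gap to BlockDP.

**Description of FixedHub.** There are $k$ terminals, and each has a private hub. For every power of two $t$ with $2\le t\le k$, there are $k$ further hubs of *level* $t$. Their sets of adjacent terminals satisfy two conditions:

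- (F1) The sets have average size at most $k/(2t)$.
- (F2) Every set of at least $128t$ terminals is disjoint from at most $k/16$ of them.

Random sets meet these conditions with positive probability. A center is adjacent to all hubs. The graph has $O(k\log k)$ vertices, and only hubs will receive nonzero weights.

**Theorem 3.** *For $k,S\ge2$, every $(\min,+)$ circuit of size at most $S$ on FixedHub has ratio $\Omega(k/\log S)$.*

Taking $h=\Theta(\log S)$ in Theorem 1 gives the matching upper bound. Thus, the best worst-case ratio of $(\min,+)$ circuits is $\Theta(k/\log S)$ whenever $S$ lies between a sufficiently large fixed polynomial in $k+|V|$ and $2^k$.

## 6 RELATED WORK

**Group Steiner tree algorithms and hardness.** The ratios $k-1$ and $k-h+1$ go back to Ihler [11] for edge weights. Sun et al. [23] extend them to vertex weights and reduce the running times. The greedy algorithms of Charikar et al. [8] and of Klein and Ravi [16] show that Theorem 2 fails without monotonicity. For unrestricted polynomial-time algorithms, Belgi and Nutov [3] exclude ratio $2^{(\log|V|)^{1-\varepsilon}}$ for vertex-weighted group Steiner trees under the Satisfiability Hypothesis, and they survey concurrent work. Our model is narrower, but our bounds need no hypothesis, are almost linear in $k$, and hold for singleton groups.

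**Lower bounds for dynamic programming.** Jerrum and Snir [12], Jukna and Seiwert [13], and Kluk and Nederlof [17] bound the size of $(\min,+)$ circuits that solve connectivity problems exactly. Such bounds can disappear once max gates are allowed [15]. Jukna and Seiwert [14] study approximation by $(\min,+)$ circuits, and we use their notion of ratio. They exclude every finite ratio for small circuits when testing feasibility is hard for monotone Boolean circuits. That argument does not apply here, since feasibility is a reachability question.

**Monotone circuit lower bounds.** The proof of Theorem 2 follows Razborov's approximation method [21], as extended to real gates by Pudlák [20]. It uses robust sunflowers, which are due to Rossman [22], and the spread method of Alweiss et al. [2] in the form given by [4, 19]. These tools have been applied to cliques and matchings [5–7]. The closest earlier result in spirit is that of Alon and Boppana [1], who show that small monotone circuits cannot approximate the clique number even coarsely. Tardos [24] observed that the underlying promise problem is solvable in polynomial time. Our cheap weighting resembles a coloring, and our non-wild terminals resemble a clique. However, our circuits also see the colors themselves, namely the hubs. Lemma 3 is the new ingredient that handles this.

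## 7 CONCLUSIONS AND FUTURE WORK

With vertex weights, monotone estimates of polynomial size can improve the ratio $k-1$ only by a polylogarithmic factor. For $(\min,+)$ circuits, solving blocks of groups separately gives the optimal trade-off between size and ratio, up to a constant factor. For general monotone circuits, we have not determined the exact trade-off. The possible gain over $k$ lies between the orders $\log S$ and $(\log^2S\cdot\log k)^{1+\eta}$, and closing this gap remains open.

---

# Supplemental Materials

**Road map.** Section S1 proves Theorem 1. Section S2 fixes the parameters for Theorem 2, Section S3 proves the sunflower lemma that it needs, and Section S4 completes its proof. Section S5 proves Theorem 3.

## S1 THE APPROXIMATION GUARANTEE OF BlockDP

**Proof of Theorem 1.** Let $d(v,u)$ be the least weight of a path from $v$ to $u$, not counting $w(v)$. The Floyd–Warshall recurrence on the arc lengths $c(x,y)+w(y)$ computes all these values with $O(|V|^3)$ gates. We have $D(v,\{g\})=\min_{u\in g}d(v,u)$. For $|X|\ge2$, we claim that
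$$D(v,X)=\min_{u\in V}\Big(d(v,u)+\min_{\emptyset\ne X'\subsetneq X}\big(D(u,X')+D(u,X\setminus X')\big)\Big).$$
Every term on the right pays for a connected subgraph that contains $v$ and meets all groups in $X$, apart from $w(v)$. Conversely, root an optimal tree at $v$, choose a representative of each group, and let $u$ be their lowest common ancestor. The groups split into two nonempty parts whose subtrees below $u$ share only $u$. This proves the claim. Each block takes $O(3^h|V|+2^h|V|^2)$ gates.

For $v\in g_1$, the trees of the blocks have a connected union that meets all groups, so the output is at least OPT. If $v\in g_1$ lies in an optimal tree, then $w(v)+D(v,\Gamma_j)\le\mathrm{OPT}$ for every $j$. Summing over the blocks gives the ratio. □

## S2 THE PARAMETERS OF WildHub

We use one external result.

**Lemma 1 (Bell [4], refining Park and Pham [19]).** *There is an absolute constant $C\ge1$ with the following property. Let $s\ge2$, $0<\varepsilon\le1/2$ and $0<q<p<1$, with $p\ge Cq\log(s/\varepsilon)$. Let $\mathcal H$ be a family of subsets of a finite set $\Omega$, each of size at most $s$. Suppose that $\sum_{Q\in\mathcal G}q^{|Q|}>1/2$ for every family $\mathcal G$ such that each member of $\mathcal H$ contains a member of $\mathcal G$. If each element of $\Omega$ is sampled independently with probability $p$, then the sample contains a member of $\mathcal H$ with probability at least $1-\varepsilon$.*

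The hypothesis on $\mathcal G$ holds if some random member $Z$ of $\mathcal H$ satisfies $\Pr[Q\subseteq Z]\le q^{|Q|}$ for all $Q$. Indeed, in that case $1\le\sum_{Q\in\mathcal G}\Pr[Q\subseteq Z]\le\sum_{Q\in\mathcal G}q^{|Q|}$.

An *assignment* is a set $\tau$ of links with at most one link at each terminal. We write $|\tau|$ for its number of links and $\|\tau\|$ for its number of hubs. Put $\ell=\lceil\log S\rceil$. An assignment is *short* if $|\tau|\le\ell$. Let $\mathcal T$ be the set of assignments with at most $2\ell$ links. Define
$$\varepsilon=\frac{2^{-\ell-2}}{S\,|\mathcal T|},\qquad \gamma=\frac1{4C\log(2\ell/\varepsilon)},\qquad t=\Big\lceil 2\,(4\ell/\gamma)^{1+1/a}\Big\rceil,\qquad \theta=\frac{4\ell}{t\gamma}.$$
Since $|\mathcal T|\le(kn+1)^{2\ell}$, we have $1/\gamma=O(b\ell\log k)$. For fixed $a$, this gives
$$t=O\big((\log^2S\cdot\log k)^{1+1/a}\big).$$
It therefore suffices to prove Theorem 2 with $k/(16bt)$ as the right-hand side of (2). If this quantity is at most 1, we can take $A=B$. So assume $k>16bt$. Then
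$$k\ge128,\qquad \ell\le k/2,\qquad 1/\gamma\le t\le k,\qquad \theta\le\tfrac12,\qquad t\,\theta^{a+1}\le\tfrac12.\tag{3}$$
Finally, define the *mass* of an assignment by
$$\omega(\tau)=(t/n)^{\|\tau\|}\,(2/t)^{|\tau|}.$$

**Lemma 2.** *(i) Every assignment $\tau$ satisfies $\Pr[\tau\subseteq A]\le2^{-|\tau|}\omega(\tau)$.*

*(ii) Every short assignment $\tau$ satisfies $\Pr[\tau\subseteq B\text{ and }\mathrm{OPT}(B)\ge k/(16b)]\ge2^{-\ell-1}$.*

**Proof.** (i) All hubs of $\tau$ are chosen with probability at most $(t/n)^{\|\tau\|}$. Given this, each terminal of $\tau$ picks the required hub independently with probability $1/t$.

(ii) All terminals of $\tau$ are wild with probability at least $2^{-\ell}$, and then $\tau\subseteq B$. Condition on this event, which does not affect the other terminals' tokens or the sampling of links.

There are at least $k/2$ other terminals, and each is non-wild with probability at least $1/4$. By Chernoff's bound, fewer than $k/16$ are non-wild with probability at most $e^{-k/64}$. Some hub has more than $b$ sampled links with probability at most $n(kp)^{b+1}=1/k$. These two probabilities sum to less than $1/2$. If neither event occurs, then $\mathrm{cov}(B)\ge k/(16b)$, and (1) applies. □

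## S3 A SUNFLOWER LEMMA FOR ASSIGNMENTS

**Lemma 3.** *Let $1\le j\le2\ell$, and let $\mathcal W$ be a family of assignments, each with exactly $j$ links, whose total mass exceeds 1. Then there are an assignment $\sigma$ and a nonempty family $\mathcal S\subseteq\mathcal W$ of proper supersets of $\sigma$ such that*
$$\Pr[\tau\setminus\sigma\subseteq B\text{ for some }\tau\in\mathcal S]\ge1-\varepsilon.$$

**Proof.** *Step 1: choosing a pattern.* A *pattern* is a pair $P=(\sigma,D)$, where $\sigma$ is an assignment and $D$ is a set of terminals that $\sigma$ does not use. An assignment $\tau$ *matches* $P$ if $\sigma\subseteq\tau$ and $\tau$ assigns every terminal of $D$ to a hub that $\sigma$ does not use. Put $\omega(P)=\omega(\sigma)\gamma^{|D|}$. Let $M(P)$ be the total mass of the members of $\mathcal W$ that match $P$.

Fix a pattern $P=(\sigma,D)$ that maximizes $M(P)/\omega(P)$. The empty pattern shows that the maximum exceeds 1. In particular, some member of $\mathcal W$ matches $P$, so $|\sigma|+|D|\le j$. Moreover, $|\sigma|<j$. Otherwise $D$ is empty and only $\sigma$ itself can match $P$, which gives a quotient of at most 1.

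Draw $\tau$ from the members of $\mathcal W$ that match $P$, with probability proportional to mass. By maximality, every pattern $P'$ satisfies
$$\Pr[\tau\text{ matches }P']\le\frac{M(P')}{M(P)}\le\frac{\omega(P')}{\omega(P)}.\tag{4}$$
Let $\tau_D$ be the set of links of $\tau$ at terminals of $D$. Let $N(\tau)$ be the set of terminals of $\tau\setminus\sigma$ outside $D$.

*Step 2: a joint probability bound.* Let $\rho$ be an assignment of some terminals of $D$ to hubs that $\sigma$ does not use. Let $Y$ be a set of terminals that lie outside $D$ and are not used by $\sigma$. Call $\rho$ *full in $\tau$* if $\rho\subseteq\tau_D$ and no other link of $\tau_D$ ends at a hub of $\rho$. We claim that
$$\Pr[\rho\text{ is full in }\tau,\ Y\subseteq N(\tau)]\le(t/n)^{\|\rho\|}\Big(\frac{\theta}{2\ell}\Big)^{|\rho|}(2\gamma)^{|Y|}.\tag{5}$$

Suppose that the event occurs. Then $\sigma\cup\rho$ has at most $2\ell$ hubs. Let $\pi$ consist of the links of $\tau$ from $Y$ to these hubs, and let $Y'$ consist of the remaining terminals of $Y$. Let $D'$ be $D$ without the terminals of $\rho$. Since $\rho$ is full, $\tau$ matches $P'=(\sigma\cup\rho\cup\pi,\ D'\cup Y')$. The links of $\pi$ add no hubs, so
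$$\frac{\omega(P')}{\omega(P)}=(t/n)^{\|\rho\|}\Big(\frac2{t\gamma}\Big)^{|\rho|}\,(2/t)^{|\pi|}\,\gamma^{|Y'|}.$$
Now sum (4) over all possible $\pi$. Each terminal of $Y$ contributes a factor of at most $2\ell\cdot(2/t)+\gamma=(\theta+1)\gamma\le2\gamma$. Since $2/(t\gamma)=\theta/(2\ell)$, we obtain (5).

If $\rho\subseteq\tau_D$, then $\rho$ extends to a full assignment with the same hubs. In such an extension, each other terminal of $D$ is either omitted or assigned to one of $\|\rho\|$ hubs. Summing (5) over the extensions multiplies the bound by at most
$$\Big(1+\frac{\|\rho\|\,\theta}{2\ell}\Big)^{2\ell}\le e^{\theta\|\rho\|}\le2^{\|\rho\|}.$$
Since $\theta/(2\ell)\le1$ and $2t/n\le k^{2-b}=k^{-3a}$, it follows that
$$\Pr[\rho\subseteq\tau_D,\ Y\subseteq N(\tau)]\le k^{-3a\|\rho\|}(2\gamma)^{|Y|}.\tag{6}$$

*Step 3: removing crowded assignments.* Call $\tau$ *crowded* if more than $a$ links of $\tau_D$ end at one hub. All links of $\tau_D$ at that hub form a full assignment. By (5) with $Y=\emptyset$, and by (3),
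$$\Pr[\tau\text{ is crowded}]\le\sum_{d>a}n\binom{2\ell}{d}\frac tn\Big(\frac\theta{2\ell}\Big)^d\le t\,\theta^{a+1}\sum_{d\ge2}\frac1{d!}\le\frac12.$$
Let $\mathcal S$ consist of the members of $\mathcal W$ that match $P$ and are not crowded. From now on, condition on $\tau\in\mathcal S$. This at most doubles each probability. Any $\rho\subseteq\tau_D$ now satisfies $a\|\rho\|\ge|\rho|$. Also, $k^{-3}\le\gamma p$ by (3). Hence (6) gives
$$\Pr[\rho\subseteq\tau_D,\ Y\subseteq N(\tau)\mid\tau\in\mathcal S]\le2\,(\gamma p)^{|\rho|}(2\gamma)^{|Y|}.\tag{7}$$

*Step 4: sampling.* Let $\Omega$ consist of all links and tokens. Form $Z\subseteq\Omega$ from $\tau_D$ by adding, independently for each terminal of $N(\tau)$, one of its tokens chosen uniformly at random. Then $|Z|\le2\ell$.

A nonempty set $Q$ can lie in $Z$ only if it consists of an assignment $\rho$ and one token for each terminal of a set $Y$, with $\rho$ and $Y$ as in Step 2. Given $\tau$ with $Y\subseteq N(\tau)$, each of these tokens is chosen with probability $p$. By (7),
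$$\Pr[Q\subseteq Z]\le2\,(\gamma p)^{|\rho|}(2\gamma p)^{|Y|}\le(4\gamma p)^{|Q|}.$$
Apply Lemma 1 to the possible values of $Z$, with $q=4\gamma p$ and $s=2\ell$. The definition of $\gamma$ gives $p=Cq\log(s/\varepsilon)$. Thus, with probability at least $1-\varepsilon$, the sample that defines $B$ contains a possible value of $Z$. For the corresponding $\tau\in\mathcal S$, the links of $\tau_D$ are sampled and the terminals of $N(\tau)$ are wild. Therefore $\tau\setminus\sigma\subseteq B$. □

## S4 THE LOWER BOUND FOR MONOTONE CIRCUITS

**Proof of Theorem 2.** Write $f(X)$ for the value of node $f$ on the weighting $X$. We process the nodes in topological order, and discard some outcomes of $A$ and $B$ along the way. For each node $f$, we construct a function $v_f$ on short assignments with two properties:

- (I) If $B$ is not discarded, then $f(B)\le v_f(\tau)$ for every short assignment $\tau\subseteq B$.
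- (II) If $A$ is not discarded, then $v_f(\tau)\le f(A)$ for some short assignment $\tau\subseteq A$.

*Sources.* If $f$ holds the weight of a link, let $v_f(\tau)=0$ when $\tau$ contains this link, and $v_f(\tau)=k$ otherwise. Any other source has the same value on all our weightings, and we let $v_f$ equal that value. Both properties hold without discarding anything.

*Gates.* Let $f=\varphi(f_1,f_2)$. For $\tau\in\mathcal T$, put
$$u(\tau)=\min\{\varphi(v_{f_1}(\tau_1),v_{f_2}(\tau_2)):\ \tau_1,\tau_2\subseteq\tau\text{ are short}\}.$$
By monotonicity of $\varphi$, every surviving $B$ satisfies $f(B)\le u(\tau)$ for all $\tau\in\mathcal T$ with $\tau\subseteq B$. For a surviving $A$, take the union of the two assignments that (II) provides for $f_1$ and $f_2$. Since $A$ is itself an assignment, this union is some $\tau\in\mathcal T$ with $\tau\subseteq A$, and $u(\tau)\le f(A)$.

Let $z_1<\dots<z_m$ be the values of $u$. We build families $\emptyset=\mathcal D_0\subseteq\mathcal D_1\subseteq\dots\subseteq\mathcal D_m=\mathcal T$. To obtain $\mathcal D_i$, start from $\mathcal D_{i-1}\cup\{\tau:u(\tau)\le z_i\}$, and apply the following rule as long as possible.

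> If some $\sigma\in\mathcal T$ outside the current family satisfies
> $$\Pr[\sigma\subseteq B\text{, and }B\text{ contains no member of the current family}]\le\varepsilon,$$
> then discard the outcomes of $B$ in this event, and add $\sigma$ to the family.

All probabilities refer to the original distribution. Each assignment is added at most once, so the outcomes of $B$ discarded at this gate have probability at most $|\mathcal T|\varepsilon$.

Define $v(\tau)=z_i$ for the least $i$ with $\tau\in\mathcal D_i$. Then $v\le u$. Let $v_f$ be the restriction of $v$ to short assignments. A surviving $B$ that contains an assignment added by the rule also contains an earlier member of the family. By induction on the insertions, a surviving $B$ that contains a member of $\mathcal D_i$ has $f(B)\le z_i$. This proves (I).

Call $\tau\in\mathcal T$ *critical* if $v(\sigma)>v(\tau)$ for all $\sigma\subsetneq\tau$. We claim that, for each $j\in[1,2\ell]$, the critical assignments with $j$ links have total mass at most 1. Otherwise, Lemma 3 gives $\sigma$ and $\mathcal S$. Choose $\tau^*\in\mathcal S$ with the largest value, say $v(\tau^*)=z_i$. Then $\mathcal S\subseteq\mathcal D_i$. So the probability that $B$ contains $\sigma$ but no member of $\mathcal D_i$ is at most $\varepsilon$. The rule no longer applies to $\mathcal D_i$, and hence $\sigma\in\mathcal D_i$. Thus $v(\sigma)\le v(\tau^*)$, although $\tau^*$ is critical. This proves the claim.

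Discard every $A$ that contains a critical assignment with more than $\ell$ links. By the claim and Lemma 2(i), these outcomes have probability at most
$$\sum_{j=\ell+1}^{2\ell}2^{-j}<2^{-\ell}.$$
For a surviving $A$, choose an inclusion-minimal $\tau\in\mathcal T$ with $\tau\subseteq A$ and $v(\tau)\le f(A)$. One exists because $v\le u$. It is critical, and therefore short. This proves (II).

*The output.* In total, the discarded outcomes of $A$ have probability less than $S\,2^{-\ell}\le1$. Fix a surviving $A$, and let $\tau$ be the short assignment that (II) gives at the output node. The discarded outcomes of $B$ have probability at most $S|\mathcal T|\varepsilon=2^{-\ell-2}$. By Lemma 2(ii), some surviving $B$ contains $\tau$ and has $\mathrm{OPT}(B)\ge k/(16b)$. By (I) and (II),
$$\Phi(B)\le v_\Phi(\tau)\le\Phi(A).$$
Since $1\le\mathrm{OPT}(A)\le t$, the two optima differ by a factor of at least $k/(16bt)$, as required. Finally, if $\Phi$ has ratio $r$, then $\mathrm{OPT}(B)\le\Phi(B)\le\Phi(A)\le r\cdot\mathrm{OPT}(A)$. □

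## S5 THE LOWER BOUND FOR (min, +) CIRCUITS

**Proof of Theorem 3.** The notation of Sections S2–S4 is not used here.

*Existence of FixedHub.* Join each hub of level $t$ to each terminal independently with probability $1/(4t)$. By Markov's inequality, (F1) fails with probability at most $1/2$. A hub misses a fixed set of at least $128t$ terminals with probability at most $e^{-32}$. By a union bound over sets of terminals and sets of hubs, (F2) fails with probability at most $2^k2^ke^{-2k}<1/2$.

*Terminal sets of nodes.* Let $\Phi$ have size at most $S$ and ratio $r$. We attach a set $X(f)$ of terminals to every node $f$:

- If $f$ holds the weight of a hub, then $X(f)$ is the set of terminals adjacent to that hub. For other sources, $X(f)$ is empty.
- At a $+$ gate, take the union of the two sets. At a min gate, take their intersection.

Suppose that a terminal $e$ is not in $X(f)$. By induction, $f$ stays bounded when the weights of the hubs adjacent to $e$ tend to infinity and all other weights stay fixed. The optimum does not stay bounded. Hence the set of the output node contains all terminals.

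Call a set of the form $X(f)$ or $X(f)\setminus X(f')$ a *test set*. There are at most $(S+1)^2$ test sets, and they do not depend on the weights.

*Choosing the weights.* Let $t$ be the least power of two with $t\ge2\log(S+1)+2$, and put $y=128t$. We show that $r\ge k/(4096t)$. This is trivial if $k<4y$, so assume $k\ge4y$.

Draw $t$ hubs of level $t$ independently and uniformly. Let $N_1,\dots,N_t$ be their terminal sets, and let $Z$ be the set of terminals in none of them. By (F1) and Markov's inequality, $|Z|\ge k/4$ with probability at least $1/3$. Consider also the following property.

(∗) For every test set $Y$ and every $I\subseteq\{1,\dots,t\}$ with $|I|=t/2$, if $Y'=Y\setminus\bigcup_{i\notin I}N_i$ has at least $y$ terminals, then some $N_i$ with $i\in I$ meets $Y'$.

For fixed $Y$ and $I$, condition on the draws outside $I$. By (F2), the failure probability is at most $16^{-t/2}$. So (∗) fails with probability at most $(S+1)^2\,2^t\,16^{-t/2}\le1/4$. Fix draws that satisfy both (∗) and $|Z|\ge k/4$.

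Give each drawn hub a weight equal to the number of times it was drawn. Give weight 0 to the private hubs of $Z$, and weight $rt+1$ to all other hubs. All remaining weights are 0. Then $\mathrm{OPT}\le t$, so $\Phi\le rt$.

*Cutting the computation into pieces.* Unfold the circuit into a tree, keeping both inputs of each $+$ gate and one minimizing input of each min gate. The leaf values are nonnegative and sum to $\Phi$, so no hub of weight $rt+1$ occurs as a leaf. In this tree, the set of each internal node is contained in the union of the sets of its children. Put $m(f)=|X(f)\cap Z|$. Then $m$ is subadditive, is at most 1 at the leaves, and equals $|Z|$ at the root.

A *piece* has one of two forms. It is either the set of leaves below a node $f$, with test set $Y=X(f)$, or the set of leaves below $f$ but not below a descendant $f'$, with test set $Y=X(f)\setminus X(f')$. Every terminal of $Y$ belongs to the set of some leaf of the piece. To find that leaf, follow the terminal downward from $f$; the path cannot enter $f'$. Call the piece *large* if $|Y\cap Z|\ge y$.

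We claim that, if $m(f)\ge y$, then there are at least $(m(f)+y)/(4y)$ disjoint large pieces below $f$. We use induction on the tree. If $m(f)\le3y$, all leaves below $f$ form one large piece, which suffices. Otherwise, walk down from $f$, always to a child with the largest $m$. Stop at the first node $f'$ that has $m(f')\le m(f)-y$, or that has two children with $m\ge y$. Every leaf meets the first condition, so the walk stops.

- Suppose that $m(f')\le m(f)-y$. The parent of $f'$ met neither condition, so $m(f')>m(f)-2y>y$. The piece between $f$ and $f'$ is large. Induction at $f'$ gives at least $1+(m(f)-y)/(4y)$ pieces in total, which suffices.
- Otherwise, $m(f')>m(f)-y$, and both children of $f'$ have $m\ge y$. Induction at the children gives at least $(m(f')+2y)/(4y)$ pieces, which also suffices.

This proves the claim. At the root, we obtain at least $k/(16y)$ disjoint large pieces.

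*Each large piece is expensive.* Suppose that the leaf values of a large piece sum to at most $t/2$. Then there is a set $I$ of $t/2$ draws whose hubs do not occur in the piece. Every terminal of $Y'=Y\setminus\bigcup_{i\notin I}N_i$ must then be served in the piece by a private hub, and so lies in $Z$. Hence $Y'=Y\cap Z$. This set has at least $y$ terminals and meets no $N_i$, which contradicts (∗).

Summing over the pieces gives
$$rt\ \ge\ \Phi\ \ge\ \frac{k}{16y}\cdot\frac t2=\frac k{4096}.$$
Since $t=O(\log S)$, the theorem follows. □
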